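# A characterization of block lexicographic preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goswami, Mitra and Sen characterize lexicographic preferences on $\mathbb R^n_+$ by four axioms on pairs of attributes: strong monotonicity, mild continuity, inclusion of marginally improved alternatives (IMIA) and nonreversibility under additional attributes (NRAA). We delete IMIA and determine all reflexive and transitive relations that satisfy the other three axioms and are complete on the coordinate planes. The attributes split into lexicographically ordered blocks. A block of three or more attributes is evaluated additively, except that one of its attributes may have a closed set of 'barriers', levels across which no compensation is possible. This structure determines the preference up to the treatment of ties within blocks, and determines it fully if additional attributes also preserve indifference. The theorem of Goswami, Mitra and Sen is the case of singleton blocks. We also show that their conclusion needs the four axioms only for the $n-1$ pairs of attributes that are adjacent in the ranking of the unit vectors, and IMIA only for countably many sets.

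**Keywords:** lexicographic preferences; mild continuity; induced preferences; additive utility; barriers

## 1 Introduction

An individual who ranks alternatives with several attributes may accept less of one attribute in return for more of another, or may refuse every such exchange. With a continuous and strictly increasing additive utility, any two attributes can be traded at the margin. With a lexicographic preference, none can. Many decisions lie in between. A job seeker may weigh salary, leisure and location against each other, and look at the office only when these do not settle the matter. She may also need a certain salary to keep her home, so that nothing makes up for falling below it, although she accepts tradeoffs on either side of that level. This paper shows that both features emerge when one axiom is removed from a known characterization of lexicographic preferences.

The axiomatic study of lexicographic preferences goes back to Fishburn (1975), whose main assumption is noncompensation. Mitra and Sen (2014a) give another proof of his theorem. Petri and Voorneveld (2016) combine noncompensation with a robustness axiom, and Lahiri (2025) uses a related condition stated for a given order of the coordinates.

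The work closest to ours is Goswami, Mitra and Sen (2022), henceforth GMS. They study the preferences induced on the coordinate planes, where only two attributes can be positive. Their main result (Theorem 3 of GMS) is that a complete and transitive relation on $\mathbb R^n_+$, $n\ge3$, is lexicographic if and only if it satisfies NRAA and the preference on every coordinate plane is strong monotone, is mildly continuous and satisfies IMIA. Here IMIA takes over the role of noncompensation. GMS note that perfect substitutes satisfy the other three axioms. We find all preferences that do.

### 1.1 Use of continuity

For continuous preferences, separability leads to additive utility (Debreu 1960, Gorman 1968). These theorems do not apply directly here. Mild continuity is weaker than continuity and is imposed only on the coordinate planes. NRAA is weaker than separability of pairs, since it preserves only strict preference. We show that the discontinuities on the planes are nevertheless very restricted, and that additivity can be recovered away from them.

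Additive and lexicographic features have been combined before under different assumptions. Narens (1974) obtains non-Archimedean additive representations from cancellation axioms. Luce (1978) and Fishburn (1980) study two-attribute models in which tradeoffs stop when the difference in one attribute is large. Our barriers are levels of an attribute rather than thresholds on differences. Petri (2020) uses a weak continuity axiom to characterize lexicographic conditional probability systems, in which states form ordered blocks. In that setting, additivity within a block comes from the expected utility axioms. We assume no cancellation axiom beyond NRAA and no linear structure.

### 1.2 The results

We first describe all complete, transitive, strong monotone and mildly continuous preferences on $\mathbb R^2_+$. Each is generated by a continuous function whose level sets are indifference sets or lie on lines parallel to an axis (Theorem 1).

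The main result (Theorem 2) concerns reflexive and transitive relations on $\mathbb R^n_+$ that are complete on the coordinate planes. Such a relation satisfies the three axioms of GMS other than IMIA if and only if it is *block lexicographic*. The attributes then form ordered blocks. A block of two attributes can carry any non-lexicographic preference from Theorem 1. A larger block is additive, with barriers in at most one attribute. The axioms leave some freedom in comparing alternatives that are tied in a block. This freedom disappears if NRAA is extended to indifference.

Under these three axioms, IMIA holds for a pair of attributes exactly when they are in different blocks. Imposing it on all pairs gives the theorem of GMS. A shorter argument shows that their conclusion needs the axioms on only $n-1$ suitably chosen planes out of $n(n-1)/2$, with IMIA for countably many sets (Theorem 3). In both characterizations it is enough to require NRAA for nearby alternatives (Proposition 1).

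### 1.3 Stepwise approach

Like GMS, we change two attributes at a time. A cycle involving three attributes shows that a barrier against one attribute of a block is a barrier against the others. This yields the blocks and confines the barriers of a large block to one attribute. Between barriers, we assemble the planar preferences into a continuous and separable order, to which Debreu's theorem applies.

Three devices in the proofs are borrowed. Measuring alternatives along the diagonal is due to Wold (1943). Matching coordinates by successive transfers is familiar from Hardy, Littlewood and Pólya (1934). Spending a gain in one attribute in several installments is taken from the proof of Theorem 3 of GMS.

### 1.4 IMIA and tradeoffs

Table 1 shows how conditions on the coordinate planes select among block lexicographic preferences (see Corollary 2).

**Table 1 Preferences satisfying Axioms 1, 2 and 4, for $n\ge3$**

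| Further condition on the coordinate planes | Resulting structure |
|---|---|
| None | Block lexicographic |
| Continuity on every plane | One additive block without barriers |
| Continuity on no plane | Blocks of at most two attributes |
| IMIA on every plane (GMS) | Lexicographic |

Section 2 sets out the framework and Section 3 treats two attributes. Section 4 contains the main result, and Section 5 discusses the axioms. The Appendix has the proofs omitted from the text.

## 2 The analytical framework

The set of attributes is $N=\{1,\dots,n\}$ with $n\ge2$, and the set of alternatives is $X=\mathbb R^n_+$. For $S\subseteq N$, let $X_S=\mathbb R^S_+$ and let $x^S$ be the restriction of $x$ to $S$. A *pair* is a two-element subset of $N$. The $i$-th unit vector is $e_i$. We write $x\ge y$ for coordinatewise inequality, and $x\gneq y$ if in addition $x\ne y$.

A *preference relation* $\succsim$ is a reflexive and transitive relation, with strict part $\succ$ and symmetric part $\sim$. Completeness is assumed only where stated. The relation is *strong monotone* if $x\gneq y$ implies $x\succ y$. It is *continuous* if $\{(x,y)\mid x\succ y\}$ is open. The closure of the lower contour set $\{y\mid x\succsim y\}$ is denoted by $\overline L(x)$.

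**Definition 1** A preference relation is *lexicographic* if the attributes can be numbered so that $x\succ y$ whenever $x\neq y$ and $x$ is larger in the first attribute in which they differ.

### 2.1 Some useful concepts

The next three definitions are from GMS. Unhappy sets originate in Mitra and Sen (2014b).

**Definition 2** Two alternatives are *totally different* if they agree in no attribute. A preference relation is *mildly continuous* if, whenever $x\succ y$ and $x,y$ are totally different, we have $x'\succ y'$ for all $x'$ and $y'$ sufficiently close to $x$ and $y$ respectively.

**Definition 3** For a pair $S$, the *induced preference* $\succsim_S$ on $X_S$ is given by $x\succsim_S y\iff(x,0^{N\setminus S})\succsim(y,0^{N\setminus S})$.

**Definition 4** A set $A$ is *unhappy* if $y\succ x$ for all $x\in A$ and $y\notin A$. A set $A\subseteq\mathbb R^2_+$ satisfies *IMIA* if, whenever $x,y\in A$ have $y_i>x_i$ and $y_j<x_j$ with $\{i,j\}=\{1,2\}$, there is $\varepsilon\in(0,y_i-x_i)$ with $x+\varepsilon e_i\in A$.

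GMS have a further clause for the case where $y$ exceeds $x$ in both attributes. It holds automatically for unhappy sets of a strong monotone preference.

We use one result from utility theory. See Debreu (1960) and Wakker (1989, Chapter III).

**Result 1** *Let $Y=\prod_{i\in T}Y_i$ be a finite product of nondegenerate real intervals. Let $\succsim$ be a complete, continuous and strong monotone preference relation on $Y$.*

(i) *Suppose $|T|\ge3$ and, for every $T'\subseteq T$, the ranking of alternatives that agree outside $T'$ does not depend on their common levels outside $T'$. Then $\succsim$ is represented by $\sum_{i\in T}v_i(x_i)$ for some continuous and strictly increasing functions $v_i$.*

(ii) *If $|T|\ge2$, any two representations of $\succsim$ of this form differ by an increasing affine transformation.*

## 3 Mildly continuous preferences with two attributes

**Definition 5** An *index* is a continuous and nondecreasing function $u:\mathbb R^2_+\to\mathbb R_+$ with $u(t,t)=t$ for all $t$, such that any level set containing two points $x\gneq y$ lies on a line parallel to an axis. The preference *generated* by $u$ is the complete relation with
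$$x\succ y\iff u(x)>u(y)\ \text{ or }\ [\,u(x)=u(y)\text{ and }x\gneq y\,].$$

**Theorem 1** *A relation on $\mathbb R^2_+$ is complete, transitive, strong monotone and mildly continuous if and only if it is generated by an index. The index is unique.*

**Proof** See the Appendix. ∎

### 3.1 Barriers

For an index $u$, let
$$C_1=\{c\ge0\mid u(c,\cdot)\text{ is not strictly increasing}\}.$$
Call $c$ a *barrier* of attribute 1 if $u(c,s)=c$ for all $s\geq0$. Define $C_2$ and the barriers of attribute 2 symmetrically.

**Lemma 1** *For any index $u$ the following hold, and they also hold with the attributes interchanged.*

(i) *If $c\in C_1$, then $u^{-1}(c)$ has more than one point and lies on the line $x_1=c$. Moreover $u(x)>c$ when $x_1>c$, and $u(x)<c$ when $x_1<c$.*

(ii) *Every positive $c\in C_1$ is a barrier, and $C_1$ is closed.*

(iii) *The two attributes cannot both have a barrier.*

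(iv) *The generated preference is lexicographic with attribute 1 first if and only if $C_1=\mathbb R_+$.*

**Proof** See the Appendix. ∎

**Remark 1** The level zero needs separate care. Take $x_1(1+x_2)+\max\{0,x_2-1\}$ and apply the increasing transformation that gives it the value $t$ at $(t,t)$. The result is an index with zero set $\{0\}\times[0,1]$. So $0$ belongs to $C_1$ but is not a barrier.

The next result contains Theorem 1 of GMS.

**Corollary 1** *Let $\succsim$ be a complete, strong monotone and mildly continuous preference relation on $\mathbb R^2_+$, and let $D$ be a dense subset of $(0,\infty)$. The following are equivalent.*

(a) *$\succsim$ is lexicographic.*

(b) *Every closed unhappy set satisfies IMIA.*

(c) *$\overline L(t,t)$ satisfies IMIA for every $t\in D$.*

(d) *No two distinct alternatives are indifferent.*

**Proof** See the Appendix. ∎

## 4 Block lexicographic preferences with more than two attributes

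We keep the numbering of GMS. Each axiom is required for every pair $S$, unless particular pairs are specified.

**Axiom 1** $\succsim_S$ is complete and strong monotone.

**Axiom 2** $\succsim_S$ is mildly continuous.

**Axiom 3** Every closed unhappy set of $\succsim_S$ satisfies IMIA.

**Axiom 4** (NRAA) If $x\succ_S y$, then $(x,z)\succ(y,z)$ for all $z\in X_{N\setminus S}$.

For a complete relation these are exactly the axioms of GMS. We also consider the usual separability of pairs, which implies Axiom 4.

**Axiom 4A** For all $z\in X_{N\setminus S}$, we have $x\succsim_S y$ if and only if $(x,z)\succsim(y,z)$.

### 4.1 Blocks of attributes

Suppose Axioms 1 and 2 hold. Let $u_{ij}(a,b)$ be the index of $\succsim_{\{i,j\}}$ at level $a$ of attribute $i$ and level $b$ of attribute $j$. Thus $u_{ij}(a,b)=u_{ji}(b,a)$. Let
$$C_{ij}=\{a\ge0\mid u_{ij}(a,\cdot)\text{ is not strictly increasing}\}.$$
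Write $i\succ^*j$ if $C_{ij}=\mathbb R_+$, that is, if $\succsim_{\{i,j\}}$ is lexicographic with $i$ first.

**Lemma 2** *Suppose Axioms 1, 2 and 4 hold.*

(i) *$\succsim$ is strong monotone on $X$.*

(ii) *Let $T\subseteq N\setminus\{i\}$ and let $x,y\in X$ agree outside $T\cup\{i\}$. If $x_i>y_i$ and $[y_i,x_i]\subseteq C_{ij}$ for all $j\in T$, then $x\succ y$.*

(iii) *Let $i,j,k$ be distinct, $c\in C_{ki}$ and $b\in\mathbb R_+\setminus C_{ji}$. Then $u_{kj}(c,\cdot)$ is constant on $[b,b+\delta]$ for some $\delta>0$.*

**Proof** See the Appendix. ∎

**Lemma 3** *Suppose Axioms 1, 2 and 4 hold.*

(i) *There is an ordered partition of $N$ into blocks $B_1,\dots,B_r$ such that $i\succ^*j$ if and only if the block of $i$ precedes the block of $j$.*

(ii) *If a block $B$ has $|B|\ge3$, there are $\ell\in B$ and a closed set $C\subsetneq\mathbb R_+$ such that for every $j\in B\setminus\{\ell\}$: $C_{\ell j}=C$; $u_{\ell j}(c,\cdot)\equiv c$ for all $c\in C$; and $C_{jk}=\varnothing$ for all $k\in B\setminus\{j\}$.*

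**Proof** See the Appendix. ∎

### 4.2 Tradeoffs within a block

Let $T\subseteq N$ with $|T|\ge2$. A product $Y=\prod_{i\in T}Y_i$ of nondegenerate intervals of $\mathbb R_+$ is a *trading box* if $Y_i\cap C_{ij}=\varnothing$ for all distinct $i,j\in T$. In that case $u_{ij}$ is strictly increasing in each argument on $Y_i\times Y_j$, so it represents $\succsim_{\{i,j\}}$ there.

Suppose $x$ and $y$ agree outside a pair $S$. The move from $x$ to $y$ is a *trade* if $x^S\sim_S y^S$, and a *descent* if $x^S\succ_S y^S$.

**Lemma 4** *Suppose Axioms 1, 2 and 4 hold, and let $Y$ be a trading box. There is exactly one complete preference relation $\succsim^Y$ on $Y$ such that*
$$x\succsim^Y y\iff x^S\succsim_S y^S\quad\text{whenever }x,y\text{ agree outside a pair }S\subseteq T.\tag{1}$$
*It has the following properties.*

(i) *If $x\succ^Y y$, then $(x,z)\succ(y,z)$ for all $z\in X_{N\setminus T}$.*

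(ii) *If $x\sim^Y y$, then a finite chain of trades leads from $x$ to $y$.*

(iii) *Let $T'\subseteq T$, $|T'|\ge2$ and $Y'=\prod_{i\in T'}Y_i$. Fixing the attributes of $T\setminus T'$ at any levels turns $\succsim^Y$ into $\succsim^{Y'}$.*

(iv) *If $|T|\ge3$, then $\succsim^Y$ is represented by $\sum_{i\in T}v_i(x_i)$ with each $v_i$ continuous and strictly increasing.*

**Proof** See the Appendix. ∎

For a closed set $C\subsetneq\mathbb R_+$, possibly empty, call the connected components of $\mathbb R_+\setminus C$ the *gaps*. The *cells* are the gaps and the singletons $\{c\}$ with $c\in C$.

**Definition 6** Let $|B|\ge2$. A relation $\succsim^B$ on $X_B$ is *additive with barriers* if there are $\ell\in B$, a closed set $C\subsetneq\mathbb R_+$ and functions $v_i:\mathbb R_+\to\mathbb R$ for $i\in B$ such that the following hold.

(a) For $j\ne\ell$, $v_j$ is continuous and strictly increasing.

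(b) The function $v_\ell$ is zero on $C$. On each gap it is continuous and strictly increasing. It tends to $-\infty$ at the left endpoint of the gap if that point is in $C$, and to $+\infty$ at the right endpoint if that point is in $C$.

(c) If $x_\ell>y_\ell$ and these levels are in different cells, then $x\succ^B y$. If $x_\ell,y_\ell$ are in the same cell, then $x\succsim^B y\iff V(x)\ge V(y)$, where $V(x)=\sum_{i\in B}v_i(x_i)$.

**Example 1** Let $B=\{1,2,3\}$, $\ell=1$ and $C=\{1\}$. Alternatives with $x_1>1$ are ranked above those with $x_1=1$, which are ranked above those with $x_1<1$. Within the first and the last group the utility is $1/(1-x_1)+x_2+x_3$. Within the middle group it is $x_2+x_3$. This preference is neither continuous nor lexicographic.

**Lemma 5** *A relation that is additive with barriers is complete, transitive and strong monotone. For any pair $S\subseteq B$, its ranking of alternatives that agree outside $S$ does not depend on their common levels outside $S$. This ranking of $X_S$ is mildly continuous and is not lexicographic.*

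**Proof** See the Appendix. ∎

**Lemma 6** *Suppose Axioms 1, 2 and 4 hold, and let $B$ be a block with $|B|\ge3$. There is a relation $\succsim^B$ on $X_B$, additive with barriers, with the following properties.*

(i) *If $x\succ^B y$, then $(x,z)\succ(y,z)$ for all $z\in X_{N\setminus B}$.*

(ii) *If $x\sim^B y$, then a finite chain of trades leads from $x$ to $y$. If in addition $x,y$ agree outside a pair $S\subseteq B$, then $x^S\sim_S y^S$.*

**Proof** See the Appendix. ∎

### 4.3 The main result

A *block preference* on $X_B$ is:

- the usual order of $\mathbb R_+$, if $|B|=1$;
- a non-lexicographic preference generated by an index, if $|B|=2$;
- a preference that is additive with barriers, if $|B|\ge3$.

**Definition 7** A preference relation $\succsim$ on $X$ is *block lexicographic* if there are an ordered partition $B_1,\dots,B_r$ of $N$ and block preferences $\succsim^m$ on $X_{B_m}$ such that the following hold for every $m$.

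(B1) If $x,y$ agree on $B_1\cup\dots\cup B_{m-1}$ and $x^{B_m}\succ^m y^{B_m}$, then $x\succ y$.

(B2) If $x,y$ vanish outside a pair $S\subseteq B_m$ and $x^{B_m}\sim^m y^{B_m}$, then $x\sim y$.

The *lexicographic product* of $\succsim^1,\dots,\succsim^r$ ranks two alternatives by the first block in which they are not indifferent, and is indifferent if there is no such block. It is complete and transitive and satisfies (B1) and (B2). So every choice of blocks and block preferences occurs.

**Theorem 2** *Let $\succsim$ be a reflexive and transitive relation on $X=\mathbb R^n_+$, where $n\ge2$.*

(i) *It satisfies Axioms 1, 2 and 4 if and only if it is block lexicographic. In that case the ordered partition is unique, and Axiom 3 holds for a pair if and only if its two attributes are in different blocks.*

(ii) *It satisfies Axioms 1, 2 and 4A if and only if it is a lexicographic product of block preferences.*

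**Proof** (i) Suppose Axioms 1, 2 and 4 hold, and take the partition of Lemma 3. Let $\succsim^m$ be the usual order if $|B_m|=1$, the induced preference $\succsim_{B_m}$ if $|B_m|=2$, and the relation of Lemma 6 otherwise. In the second case it is a block preference by Theorem 1 and Lemma 3(i). By Lemma 2(i), Axiom 4 and Lemma 6(i) respectively,
$$a\succ^m b\implies(a,z)\succ(b,z)\quad\text{for all }z\in X_{N\setminus B_m}.\tag{2}$$
Condition (B2) is vacuous in the first case, holds by definition in the second, and follows from Lemma 6(ii) in the third.

For (B1), let $x,y$ agree on the blocks before $B_m$ and let $x^{B_m}\succ^m y^{B_m}$. We claim that $x^{B_m}\succ^m y^{B_m}+\varepsilon e_i$ for some $i\in B_m$ and $\varepsilon>0$. If $x^{B_m}\ge y^{B_m}$, take any $i\in B_m$ with $x_i>y_i$. Otherwise $|B_m|\geq 2$. For two attributes, the index is strictly larger at $x^{B_m}$ and the claim follows from its continuity. For three or more, take $i\ne\ell$ and use the continuity of $v_i$.

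Let $w$ be obtained from $x$ by replacing $x^{B_m}$ with $y^{B_m}+\varepsilon e_i$. Then $x\succ w$ by (2). Also $w_i>y_i$, and apart from $i$ the points $w,y$ differ only in attributes $j$ with $i\succ^*j$. So $w\succ y$ by Lemma 2(ii). This proves (B1).

Conversely, let $\succsim$ be block lexicographic and let $S=\{i,j\}$. First suppose the block of $i$ precedes the block of $j$. Block preferences are strong monotone. So by (B1), at any fixed levels outside $S$, the relation $\succsim$ ranks $X_S$ lexicographically with $i$ first. Axioms 1, 2 and 4 therefore hold for $S$.

Next suppose $S\subseteq B_m$. By Theorem 1 or Lemma 5, $\succsim^m$ gives the same ranking of $X_S$ at all levels of the other attributes of $B_m$. This ranking is complete, strong monotone, mildly continuous and not lexicographic. By (B1) and (B2) it equals $\succsim_S$, and (B1) then gives Axiom 4 for $S$.

These two cases show that $i\succ^*j$ exactly when the block of $i$ precedes that of $j$. So the ordered partition is unique. The statement about Axiom 3 follows from Corollary 1.

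(ii) A lexicographic product satisfies Axioms 1 and 2 by (i). Its ranking of $X_S$ does not depend on the levels outside the pair $S$, by the two cases just considered. So it satisfies Axiom 4A.

Conversely, suppose Axioms 1, 2 and 4A hold, and take the block preferences constructed in (i). By Axiom 4A, trades preserve indifference at any levels of the remaining attributes. Using Lemma 6(ii) for large blocks, $a\sim^m b$ therefore implies $(a,z)\sim(b,z)$ for all $z$.

Given $x$ and $y$, replace $x^{B_m}$ by $y^{B_m}$ in every block in which they are indifferent. The resulting $x'$ satisfies $x'\sim x$. If $x'=y$, then $x\sim y$. Otherwise (B1) ranks $x'$ and $y$ by the first block in which $x$ and $y$ are not indifferent. So $\succsim$ is the lexicographic product. ∎

If Axiom 3 is added, all blocks are singletons and (B1) becomes Definition 1. This is the main theorem of GMS. That conclusion can also be reached from far fewer planes.

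**Theorem 3** *Let $\succsim$ be a reflexive and transitive relation on $\mathbb R^n_+$, where $n\ge2$. Let $D$ be a dense subset of $(0,\infty)$, such as the positive rationals. The following are equivalent.*

(L1) *The attributes can be numbered so that $e_1\succsim\dots\succsim e_n$ and, for each of the $n-1$ pairs $S=\{k,k+1\}$, Axioms 1, 2 and 4 hold and the sets $\overline L(t,t)$ of $\succsim_S$ satisfy IMIA for $t\in D$.*

(L2) *$\succsim$ is lexicographic.*

**Proof** (L2)$\Rightarrow$(L1): Number the attributes by importance and apply Theorem 2 and Corollary 1.

(L1)$\Rightarrow$(L2): By Corollary 1, each $\succsim_{\{k,k+1\}}$ is lexicographic. Attribute $k$ comes first in it because $e_k\succsim e_{k+1}$. We show by downward induction on $m$ that $x\succ y$ whenever $x_i=y_i$ for $i<m$ and $x_m>y_m$.

For $m=n$, use Axiom 4 for $\{n-1,n\}$. For $m<n$, let $w$ agree with $x$ except that $w_m=y_m$ and $w_{m+1}=y_{m+1}+1$. Then $x\succ w$ by Axiom 4 for $\{m,m+1\}$, and $w\succ y$ by the induction hypothesis. ∎

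For a complete relation the unit vectors can always be arranged as in (L1), so the numbering is no additional assumption in the setting of GMS.

## 5 Discussion on the axioms

### 5.1 IMIA and continuity of induced preferences

Theorem 2 shows that the other axioms link the IMIA requirements on different planes.

**Corollary 2** *Suppose a preference relation $\succsim$ on $X$ satisfies Axioms 1, 2 and 4.*

(i) *It is lexicographic if and only if no $\succsim_S$ is indifferent between two distinct alternatives.*

(ii) *If Axiom 3 holds for one pair, it holds for at least $n-1$ pairs. If it holds for the edges of a graph on $N$, the number of blocks is at least the chromatic number of the graph. This bound is attained for every graph.*

(iii) *If no $\succsim_S$ is continuous, every block has at most two attributes. Axiom 3 then fails for at most $\lfloor n/2\rfloor$ pairs.*

(iv) *If $n\ge3$ and every $\succsim_S$ is continuous, there is $V(x)=\sum_i v_i(x_i)$, with each $v_i$ continuous and strictly increasing, such that $V(x)>V(y)$ implies $x\succ y$. Under Axiom 4A, $V$ represents $\succsim$.*

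**Proof** Part (i) follows from Theorem 2 and Corollary 1.

For (ii), a partition with at least two blocks separates at least $|B_1|(n-|B_1|)\ge n-1$ pairs. The blocks form a proper coloring of the graph. The classes of any proper coloring can serve as blocks, each ranked by the sum of its attributes.

For (iii), a block with at least three attributes contains a pair $\{j,k\}$ without $\ell$. Its induced preference has the continuous utility $v_j+v_k$.

For (iv), no pair is lexicographic, so there is one block. If $c\in C$, then on a plane $\{\ell,j\}$ we have $(c+\varepsilon,0)\succ(c,1)\succ(c,0)$ for all $\varepsilon>0$, contrary to continuity. So $C=\varnothing$, and Theorem 2 gives both claims. ∎

### 5.2 NRAA and separability

The two parts of Theorem 2 describe different classes.

**Example 2** On $\mathbb R^3_+$, compare alternatives first by $x_1+x_2$ and then by $(1+x_1)x_3$. This preference is block lexicographic with blocks $\{1,2\}$ and $\{3\}$. It is not their lexicographic product, because $(1,0,1)\succ(0,1,3/2)$.

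In the other direction, Axiom 4 can be restricted to marginal differences in Theorems 2(i) and 3.

**Proposition 1** *Suppose Axioms 1 and 2 hold for a pair $S$, and fix $z\in X_{N\setminus S}$. Suppose every point of $X_S$ has a neighborhood within which $x\succ_S y$ implies $(x,z)\succ(y,z)$. Then this implication holds for all $x,y\in X_S$.*

**Proof** See the Appendix. ∎

### 5.3 Robustness of the axioms

**Example 3 (No pair can be omitted in Theorem 3)** Take the lexicographic product, in the natural order, in which $\{k,k+1\}$ is a block ranked by $x_k+x_{k+1}$ and all other blocks are singletons. Then $e_1\succsim\dots\succsim e_n$, and all four axioms hold for every pair other than $\{k,k+1\}$. The preference is not lexicographic.

**Example 4 (The set $D$ must be dense)** Suppose $D$ misses an interval $(a,b)$ with $0<a<b$. On $\{1,2\}$, apply Definition 6 with $\ell=1$, $C=\mathbb R_+\setminus(a,b)$, $v_1(s)=\log\frac{s-a}{b-s}$ on $(a,b)$ and $v_2(s)=s$. By Lemma 5 and Theorem 1 this is a block preference. Take its lexicographic product with the singletons $\{3\},\dots,\{n\}$.

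Then $e_1\succ\dots\succ e_n$. On the plane $\{1,2\}$, each $t\in D$ gives $\overline L(t,t)=\{x\mid x_1\le t\}$, which satisfies IMIA. So (L1) holds for this $D$, but (L2) fails.

## Appendix

**Proof of Theorem 1** Let $\succsim$ be generated by an index $u$. Each level set is either an indifference set or a subset of a line ordered by $\ge$. So $\succsim$ is complete, transitive and strong monotone. If $x\succ y$ and $u(x)=u(y)$, then $x$ and $y$ share a coordinate. Hence $x\succ y$ implies $u(x)>u(y)$ for totally different points, and mild continuity follows from the continuity of $u$. Also
$$u(x)=\sup\{t\ge0\mid x\succsim(t,t)\},\tag{3}$$
which proves uniqueness.

Conversely, let $\succsim$ have the four properties and define $u$ by (3). Strong monotonicity gives $\min_i x_i\le u(x)\le\max_i x_i$, so $u(t,t)=t$. By transitivity, $x\succsim y$ implies $u(x)\ge u(y)$. So $u$ is nondecreasing, and by completeness $u(x)>u(y)$ implies $x\succ y$.

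*Step 1: $u$ is continuous.* Let $t\ge0$ with $t\notin\{x_1,x_2\}$. If $t<u(x)$, then $x\succ(t,t)$, and mild continuity gives $u\ge t$ near $x$. Likewise, if $t>u(x)$, then $u\le t$ near $x$. Letting $t$ approach $u(x)$ proves continuity.

*Step 2: totally different points of a level set are indifferent.* Suppose $x,y$ are totally different, $x\succ y$ and $u(x)=u(y)=t$. For all $y'\ge y$ near $y$ we have $x\succ y'\succsim y$, so $u(y')=t$. Among these points choose $p\gneq q$ with no coordinate equal to $t$. Since $p\succ q$, one of them, say $w$, is not indifferent to $(t,t)$.

If $w\succ(t,t)$, mild continuity gives $w\succ(t+\varepsilon,t+\varepsilon)$ for some $\varepsilon>0$. If $(t,t)\succ w$, then $t>0$ and $(t-\varepsilon,t-\varepsilon)\succ w$ for some $\varepsilon>0$. Both cases contradict $u(w)=t$.

*Step 3: level sets.* Suppose a level set $\Gamma$ contains $x\gneq y$. By Step 2 they share a coordinate, say $x_1=y_1$. The segment joining them lies in $\Gamma$. A point $w\in\Gamma$ with $w_1\ne x_1$ would be totally different from two distinct points of this segment, and hence indifferent to both. This contradicts strong monotonicity. So $\Gamma$ lies on a line parallel to an axis, where it is ordered by $\ge$.

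In any other level set, distinct points are totally different and hence indifferent. Thus $u$ is an index and generates $\succsim$. ∎

**Proof of Lemma 1** (i) Let $u(c,s)=u(c,s')=t$ with $s<s'$. By Definition 5, $u^{-1}(t)$ lies on the line $x_1=c$. It contains $(t,t)$, so $t=c$. The set $\{x\mid x_1>c\}$ is connected, misses $u^{-1}(c)$ and contains diagonal points with $u>c$. So $u>c$ on it. Similarly $u<c$ on $\{x\mid x_1<c\}$.

(ii) If $c\in C_1$ is positive, then (i) and continuity give $u(c,\cdot)\equiv c$. The set of barriers is closed, and $C_1$ is this set with possibly $0$ added.

(iii) Barriers of both attributes would give two crossing lines in one level set, contrary to Definition 5.

(iv) By (ii) and continuity, $C_1=\mathbb R_+$ if and only if $u(x)\equiv x_1$. This is the unique index of the lexicographic preference with attribute 1 first. ∎

**Proof of Corollary 1** Let $u$ be the index and let $t>0$. If $u(x)=t$ and $0<\lambda<1$, then $u(\lambda x)<t$. Otherwise $x$ and $\lambda x$ would lie on one axis-parallel line through $(t,t)$, which is impossible. It follows that $\overline L(t,t)=\{x\mid u(x)\le t\}$. This is a closed unhappy set, so (b) implies (c). Clearly (a) implies (d).

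For (a)$\Rightarrow$(b), which is Lemma 1 of GMS, let attribute 1 be first and let $x,y$ belong to a closed unhappy set $A$. If $y_1>x_1$, then $y\succ x+\varepsilon e_1$ for small $\varepsilon>0$, so $x+\varepsilon e_1\in A$. If $y_1<x_1$, then $x_1>0$, and every $x+\varepsilon e_2$ is a limit of points worse than $x$. So $x+\varepsilon e_2\in A$.

Finally, suppose (a) fails. By Lemma 1, the positive elements of $C_1\cup C_2$ all belong to one of these two sets, and that set is closed and proper. So some $t\in D$ belongs to neither. Then $u(t,t/2)<t$, and $u(t+\varepsilon,t)>t$ for all $\varepsilon>0$.

For small $\varepsilon>0$ we also have $u(t+\varepsilon,t/2)<t$. Hence there is $y=(t+\varepsilon,s)$ with $s<t$ and $u(y)=t$. Since $y\sim(t,t)$, (d) fails. The points $(t,t)$ and $y$ violate IMIA in $\overline L(t,t)$, so (c) fails. ∎

**Proof of Lemma 2** (i) Change one coordinate at a time and use Axioms 1 and 4.

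(ii) Let $T=\{j_1,\dots,j_m\}$ and choose $x_i=a_0>a_1>\dots>a_m>y_i$. Start at $x$. At step $k$, lower attribute $i$ from $a_{k-1}$ to $a_k$ and replace $x_{j_k}$ by $y_{j_k}$. By Lemma 1(ii) the index $u_{ij_k}$ falls from $a_{k-1}$ to $a_k$. So by Axiom 4 the new alternative is strictly worse. The final alternative is strictly better than $y$ by (i).

(iii) By Lemma 1(i) there are $a<a'$ with $u_{ki}(c,a)=u_{ki}(c,a')=c$. Since $b\notin C_{ji}$, we have $u_{ji}(b,a')>u_{ji}(b,a)$. By continuity there is $\delta>0$ with
$$u_{ji}(b,a')>u_{ji}(b+\delta,a).$$
Suppose $u_{kj}(c,b+\delta)>u_{kj}(c,b)$. Then there is $\eta>0$ with
$$u_{kj}(c,b+\delta)>u_{kj}(c+\eta,b).$$
By Lemma 1(i),
$$u_{ki}(c+\eta,a)>c=u_{ki}(c,a').$$
List the levels of $i,j,k$ in this order and set all other attributes to zero. Axiom 4 turns the three displayed inequalities into
$$(a',b,c)\succ(a,b+\delta,c)\succ(a,b,c+\eta)\succ(a',b,c),$$
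which contradicts transitivity. So $u_{kj}(c,b+\delta)=u_{kj}(c,b)$, and the claim follows because $u_{kj}$ is nondecreasing. ∎

**Proof of Lemma 3** (i) By Lemma 2(iii), for distinct $i,j,k$,
$$\text{if }j\succ^*i\text{ fails, then }C_{ki}\subseteq C_{kj}.\tag{4}$$
So $k\succ^*i$ implies $k\succ^*j$ or $j\succ^*i$. The relation $\succ^*$ is also asymmetric. It is therefore a strict weak order, and its ordered indifference classes are the required blocks.

(ii) For $k\in B$, (4) shows that $C_{ki}$ is the same set $F_k$ for all $i\in B\setminus\{k\}$. This set is closed by Lemma 1(ii), and it is proper because $B$ is a block.

We claim that $u_{kj}(c,\cdot)\equiv c$ for all $c\in F_k$ and $j\in B\setminus\{k\}$. By Lemma 1(ii), only $c=0$ is in question. If the claim fails there, then by Lemma 1(i) the zero set of $u_{kj}(0,\cdot)$ is an interval $[0,b]$ with $0<b<\infty$.

We must have $b\notin F_j$, since otherwise Lemma 1(ii) would give $u_{kj}(0,b)=u_{jk}(b,0)=b>0$. Take a third attribute $i\in B$. Then $0\in C_{ki}$ and $b\notin C_{ji}$. By Lemma 2(iii), $u_{kj}(0,\cdot)$ vanishes on some $[b,b+\delta]$. This contradicts the definition of $b$ and proves the claim.

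By the claim and Lemma 1(iii), at most one of the sets $F_k$ is nonempty. Choose $\ell$ so that all the others are empty, and put $C=F_\ell$. ∎

**Proof of Lemma 4** For $x,y\in Y$, write $xEy$ if a finite, possibly empty, chain of trades in $Y$ leads from $x$ to $y$. Write $xPy$ if a nonempty finite chain of descents in $Y$ does so. Then $E$ is an equivalence relation, $P$ is transitive, and $x\gneq y$ implies $xPy$. By Axiom 4,
$$xPy\implies(x,z)\succ(y,z)\quad\text{for all }z\in X_{N\setminus T}.\tag{5}$$
In particular $P$ is irreflexive.

*Step 1: $P$ is open in $Y\times Y$.* It suffices to show that if $x$ to $y$ is a descent, then $x'Py'$ for all $x',y'\in Y$ near $x,y$. For a longer chain, apply this to its first and last moves.

Some attribute $i$ of the pair involved has $x_i>y_i$. For small $\varepsilon>0$, the points $\bar x=x-\varepsilon e_i$ and $\bar y=y+\varepsilon e_i$ are in $Y$, and $\bar x$ to $\bar y$ is a descent. Let $T\setminus\{i\}=\{j_1,\dots,j_m\}$ and choose $y_i+\varepsilon=a_0>a_1>\dots>a_m>y_i$. The indices are continuous and strictly increasing on the box. So every $y'\in Y$ close enough to $y$ satisfies $a_m>y'_i$ and
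$$u_{ij_k}(a_{k-1},y_{j_k})>u_{ij_k}(a_k,y'_{j_k})\qquad(k=1,\dots,m).$$
Starting at $\bar y$, lower attribute $i$ from $a_{k-1}$ to $a_k$ while replacing $y_{j_k}$ by $y'_{j_k}$, for $k=1,\dots,m$. Then lower attribute $i$ to $y'_i$. Every move is a descent, so $\bar yPy'$.

The same construction with all inequalities reversed gives $x'P\bar x$ for $x'$ near $x$. Hence $x'Py'$.

*Step 2: if $x'Ex$, $xPy$ and $yEy'$, then $x'Py'$.* It suffices to treat one nontrivial trade at a time. Let $xPy$ and let $y$ to $y'$ be such a trade. Some attribute $i$ of its pair has $y_i<y'_i$. For small $\varepsilon>0$ we have $y+\varepsilon e_i\in Y$, and $xP(y+\varepsilon e_i)$ by Step 1. The move from $y+\varepsilon e_i$ to $y'$ is a descent, so $xPy'$.

Similarly, if $x'$ to $x$ is a nontrivial trade, take $i$ with $x_i>x'_i$. For small $\varepsilon>0$, the move from $x'$ to $x-\varepsilon e_i$ is a descent and $(x-\varepsilon e_i)Py$.

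*Step 3: any $x,y\in Y$ satisfy $xEy$, $xPy$ or $yPx$.* Suppose $x_i>y_i$ and $x_j<y_j$ for some $i,j$. Consider the broken line from $(y_i,x_j)$ through $(y_i,y_j)$ to $(x_i,y_j)$. Along it, $u_{ij}$ passes continuously from below $u_{ij}(x_i,x_j)$ to above it. So a trade in $\{i,j\}$ takes $x$ to a point of $Y$ that agrees with $y$ in at least one more coordinate.

Repeating this, we reach $x'$ with $xEx'$ and either $x'\ge y$ or $y\ge x'$. The assertion now follows from Step 2.

*Step 4: conclusion.* By Step 2 and the irreflexivity of $P$, the three cases of Step 3 are mutually exclusive. So the union of $P$ and $E$ is a complete and transitive relation $\succsim^Y$ with strict part $P$ and symmetric part $E$. It satisfies (1). Any preference relation satisfying (1) is strict on $P$ and indifferent on $E$, so by Step 3 it equals $\succsim^Y$.

Part (i) is (5), and (ii) holds by construction. Fixing the attributes of $T\setminus T'$ gives a complete preference relation on $Y'$ that satisfies (1). Uniqueness therefore gives (iii). Finally, $\succsim^Y$ is strong monotone and, by Step 1, continuous. The independence condition of Result 1(i) holds for $|T'|=1$ by strong monotonicity and for larger $T'$ by (iii). This proves (iv). ∎

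**Proof of Lemma 5** Completeness, transitivity, strong monotonicity and independence of the common levels follow directly from Definition 6. For each pair $S$, the ranking of $X_S$ has a continuous utility on some nondegenerate rectangle. So it has distinct indifferent points and is not lexicographic. If $\ell\notin S$, it is continuous everywhere.

Let $S=\{\ell,j\}$ and let $x,y\in X_S$ be totally different, with $x$ ranked strictly above $y$. If a point of $C$ lies strictly between $x_\ell$ and $y_\ell$, the ranking persists nearby. Otherwise the open interval between $x_\ell$ and $y_\ell$ lies in a gap $I$.

Let $\bar v$ equal $v_\ell$ on $I$, $-\infty$ to the left of $I$, and $+\infty$ to its right. By Definition 6(b), $W(p)=\bar v(p_\ell)+v_j(p_j)$ is a continuous function from $X_S$ to $[-\infty,+\infty]$. Whenever $W(p)>W(q)$, the point $p$ is ranked strictly above $q$.

If $x_\ell,y_\ell\in I$, then $W(x)>W(y)$ by Definition 6(c). If not, then $x_\ell>y_\ell$, both levels are in the closure of $I$, and at least one is an endpoint in $C$. Again $W(x)>W(y)$. The continuity of $W$ gives mild continuity. ∎

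**Proof of Lemma 6** Take $\ell$ and $C$ from Lemma 3(ii) and put $Z=X_{B\setminus\{\ell\}}$. Then $Z$ is a trading box, and so is $I\times Z$ for every gap $I$. There is at least one gap.

*Step 1: the functions $v_i$.* By Lemma 4(iv), each $\succsim^{I\times Z}$ has an additive representation $\sum_{i\in B}v_i^I$. By Lemma 4(iii), the sum $\sum_{j\ne\ell}v_j^I$ represents $\succsim^Z$ for every $I$. Since $|B|-1\ge2$, Result 1(ii) allows us to rescale these representations and shift their terms so that $v_j^I=v_j$ is independent of $I$ for all $j\ne\ell$. Define $v_\ell=v_\ell^I$ on each gap $I$, and $v_\ell=0$ on $C$.

*Step 2: endpoints of gaps.* Fix a gap $I$ and $j\in B\setminus\{\ell\}$, and write $u=u_{\ell j}$. By (1), $u$ and $v_\ell+v_j$ represent the same ranking on $I\times\mathbb R_+$.

Let $c\in C$ be the right endpoint of $I$, and suppose $M=\sup_I v_\ell$ is finite. Choose $a\in I$ with $v_\ell(a)+v_j(1)>M+v_j(0)$. Then $u(a,1)>u(a',0)$ for all $a'\in I$. Letting $a'\to c$ gives $u(a,1)\ge u(c,0)=c$. This contradicts Lemma 1(i), as $a<c$.

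Let $c\in C$ be the left endpoint of $I$, and suppose $M=\inf_I v_\ell$ is finite. Choose $a\in I$ with $v_\ell(a)+v_j(0)<M+v_j(1)$. Then $u(a,0)<u(a',1)$ for all $a'\in I$. So $u(a,0)\le u(c,1)=c$, where the equality holds by Lemma 3(ii) even if $c=0$. This contradicts Lemma 1(i), as $a>c$.

Thus (a) and (b) of Definition 6 hold. Define $\succsim^B$ by (c).

*Step 3: levels in the same cell.* On $I\times Z$ the relation $\succsim^B$ is $\succsim^{I\times Z}$. On $\{c\}\times Z$, for $c\in C$, it is a copy of $\succsim^Z$. So when $x_\ell,y_\ell$ are in the same cell, (i) and (ii) follow from (1) and Lemma 4(i)–(ii). In the remaining case of (ii), where the cell is a singleton and $\ell\in S$, indifference forces $x=y$. Indifference occurs only within a cell, so (ii) is proved.

*Step 4: levels in different cells.* Let $x_\ell>y_\ell$ be in different cells, and fix $z$. If $[y_\ell,x_\ell]\subseteq C$, then $(x,z)\succ(y,z)$ by Lemma 2(ii).

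Otherwise $[y_\ell,x_\ell]$ meets a gap $I$ without being contained in it. It then contains an endpoint of $I$ that belongs to $C$, together with all points of $I$ near that endpoint. By Step 2, $v_\ell$ is unbounded on $J=I\cap[y_\ell,x_\ell]$. Let $x_{-\ell},y_{-\ell}\in Z$ denote the remaining coordinates of $x$ and $y$. We can choose $a,a'\in J$ with $V(a,x_{-\ell})>V(a',y_{-\ell})$. By Lemma 2(i) and Step 3,
$$(x,z)\succsim(a,x_{-\ell},z)\succ(a',y_{-\ell},z)\succsim(y,z).$$
This completes the proof of (i). ∎

**Proof of Proposition 1** Let $S=\{1,2\}$, let $u$ be the index of $\succsim_S$, and let $x\succ_S y$. Let $K$ be the possibly degenerate rectangle with opposite corners $x$ and $y$. By compactness there is $\lambda>0$ such that the implication holds for any two points of $K$ whose coordinates differ by at most $\lambda$. It suffices to join $x$ to $y$ by finitely many descents of this size in $K$.

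If $x\ge y$, subdivide the segment from $x$ to $y$. Otherwise $u(x)>u(y)$, and we may assume $x_1>y_1$ and $x_2<y_2$. Starting from $x$, suppose we have reached $p\in K$ with $u(p)>u(y)$. If $p$ shares a coordinate with $y$, then $p\gneq y$ and we finish by subdivision. If not, put
$$q=(\max\{y_1,p_1-\lambda\},\ \min\{y_2,p_2+\lambda\}).$$
If $u(q_1,p_2)>u(y)$, move to $(q_1,p_2)$. Otherwise the broken line from $(q_1,p_2)$ through $q$ to $(p_1,q_2)$ contains a point $p'$ with $u(y)<u(p')<u(p)$, and we move to $p'$.

Each move is a descent of the required size and keeps $u$ above $u(y)$. It either reaches a point that shares a coordinate with $y$, or lowers $(p_1-y_1)+(y_2-p_2)$ by at least $\lambda$. So the process ends. ∎

## References

Debreu G (1960) Topological methods in cardinal utility theory. Arrow KJ, Karlin S, Suppes P eds. *Mathematical Methods in the Social Sciences, 1959* (Stanford University Press), 16-26.

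Fishburn PC (1975) Axioms for lexicographic preferences. *Review of Economic Studies* 42(3):415-419.

Fishburn PC (1980) Lexicographic additive differences. *Journal of Mathematical Psychology* 21(3):191-218.

Gorman WM (1968) The structure of utility functions. *Review of Economic Studies* 35(4):367-390.

Goswami MP, Mitra M, Sen D (2022) A characterization of lexicographic preferences. *Decision Analysis* 19(2):170-187. Statement numbers refer to arXiv:2108.03280.

Hardy GH, Littlewood JE, Pólya G (1934) *Inequalities.* Cambridge University Press.

Lahiri S (2025) Lexicographic preferences over random availability functions. arXiv:2505.12997.

Luce RD (1978) Lexicographic tradeoff structures. *Theory and Decision* 9(2):187-193.

Mitra M, Sen D (2014a) An alternative proof of Fishburn's axiomatization of lexicographic preferences. *Economics Letters* 124(2):168-170.

Mitra M, Sen D (2014b) Subsistence, saturation and irrelevance in preferences. MPRA Paper No. 60614.

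Narens L (1974) Minimal conditions for additive conjoint measurement and qualitative probability. *Journal of Mathematical Psychology* 11(4):404-430.

Petri H (2020) Lexicographic probabilities and robustness. *Games and Economic Behavior* 122:426-439.

Petri H, Voorneveld M (2016) Characterizing lexicographic preferences. *Journal of Mathematical Economics* 63:54-61.

Wakker PP (1989) *Additive Representations of Preferences: A New Foundation of Decision Analysis.* Kluwer.

Wold H (1943) A synthesis of pure demand analysis, Parts I and II. *Skandinavisk Aktuarietidskrift* 26:85-118, 220-263.
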